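# The Price of Approximate Hyperplane Search in Active Learning on Random Pools

Claude

*Autonomous unpublished manuscript*

## Abstract

Hyperplane hashing accelerates active learning with SVMs by returning a point that is only approximately nearest to the decision hyperplane. The speed of such searches has been studied closely, but the value of their guarantee to the learner has not. This paper studies that value for noiseless halfspaces through the origin, a random pool of $n$ points in $\mathbb R^d$, and a search that may give any answer its approximation factor allows.

For the hard-margin SVM on a Gaussian pool with $d\ge4$ and $n\ge\mathrm{poly}(d)$, a factor $\mathrm{poly}(d)$, independent of $n$, can prevent learning. Starting from no labels and a hyperplane far from the target, with probability 0.99 some target-dependent sequence of valid answers keeps the error at 49% or more for $n^{\Omega(1)}$ labels. For fixed $d$ and any factor $1+\epsilon$, the same holds with probability bounded away from zero as $n\to\infty$.

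In contrast, on isotropic log-concave pools a centroid-based learner turns every $c$-approximate search into error $O(c^2d^4\log^3n/n)$, using $O(d\log n)$ labels and $O(d^2\log^2n)$ searches. On Gaussian pools, no learner that sees the pool only through that many searches tolerates $c$ beyond $\sqrt n\,\mathrm{poly}(d\log n)$.

## 1. Introduction

Point-to-hyperplane search asks for the database point closest to a query hyperplane. Its main application is active learning with support vector machines (SVMs) [20, 23], which repeatedly labels the point nearest to the decision hyperplane and retrains. Scanning a large pool in every round is expensive, so Jain et al. [12] replaced the scan by hashing. Bilinear [14], multilinear [15] and distance-sensitive [1] hash families followed.

These methods are analyzed as search algorithms. Theorem 2 of Liu et al. [15], for example, promises a point within distance $r(1+\epsilon)$ when there is one within distance $r$. To our knowledge, only experiments support the premise that such answers suffice for learning. Two questions therefore remain. Does an approximation guarantee ensure that the SVM learns? And how coarse may the search be if we are free to change the learner?

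We answer both for noiseless halfspaces through the origin and pools of independent points.

First, *no approximation factor above one is enough to guarantee that the hard-margin SVM learns, even on Gaussian data* (Theorem 1). Let $d\ge4$ and $n\ge\mathrm{poly}(d)$, and start with no labels and a hyperplane at least $60^\circ$ from the target. With probability 0.99, some $\mathrm{poly}(d)$-approximate answers hold the error at 49% or more for $n^{\Omega(1)}$ rounds. Random selection, by comparison, has error $O(d/t)$ after $t$ labels [3]. If $n\le e^d$, only the first $\mathrm{poly}(d)$ answers need to be inexact. If every answer must be $(1+\epsilon)$-approximate and one of the two nearest points, the stall still occurs for all large $n$, with probability at least a small positive number depending only on $d$ and $\epsilon$.

Second, *a different learner tolerates factors up to about $\sqrt n$, and this is the limit* (Theorems 2 and 3). On isotropic log-concave pools it reaches error $(c^2/n)\,\mathrm{poly}(d\log n)$ with $O(d\log n)$ labels, for all targets and all $c$-approximate answers. On Gaussian pools and for $\mathrm{poly}(d\log n)\le c\le n$, this error is optimal up to $\mathrm{poly}(d\log n)$ factors among learners that see the pool only through $\mathrm{poly}(d\log n)$ searches.

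The bad answers in Theorem 1 are chosen with knowledge of the target. The theorem shows what an approximation guarantee fails to imply. It makes no claim about exact search or about a randomly drawn hash table.

Section 2 fixes the model. Section 3 reviews related work and proves the result for SVMs. Section 4 gives the robust learner and the lower bound, and Section 5 concludes.

## 2. Problem Formulation

The pool $\mathcal D$ consists of $n$ independent points from a distribution $\mu$ on $\mathbb R^d$. The label of $x$ is $\mathrm{sgn}\langle w^*,x\rangle$ for an unknown unit vector $w^*$. The error of a classifier is the $\mu$-measure of the points it mislabels. For the standard Gaussian, $\mathrm{err}(w)=\angle(w,w^*)/\pi$.

**Definition 1** *A search receives a unit vector $w$ and answers with a pool point $x$ that it has not returned before. The answer is $c$-approximate if $|\langle w,x\rangle|\le c\,|\langle w,x'\rangle|$ for every pool point $x'$ not returned before.*

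This distance is the margin used in SVM selection. The angle distance of [15] also normalizes $x$. On Gaussian pools with $\log n=o(d)$ all norms agree to within a factor $1+o(1)$, so the normalization changes $c$ by only that factor.

**Definition 2** *A run of SVM active learning starts with a unit vector $w_1$ and no labels. In round $t$ the search answers $w_t$ with $x_t$, and the learner forms the signed point $a_t=\mathrm{sgn}\langle w^*,x_t\rangle\,x_t$. For $t\ge2$, $w_t$ is the unit vector maximizing $\min_{s<t}\langle a_s,w\rangle$, and the maximum $r_t$ is its margin.*

The optimality conditions state that

$$r_tw_t=\sum_{s<t}\lambda_sa_s, \tag{1}$$

where $\lambda$ is a probability vector supported on the *support vectors*, those $a_s$ with $\langle a_s,w_t\rangle=r_t$. In particular $\langle w_t,w^*\rangle\ge0$ for $t\ge2$. Throughout, $C$ denotes an absolute constant whose value may change.

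## 3. SVM Active Learning with Approximate Search

### 3.1. Related Work

**Margin-based sampling:** Balcan et al. [2] and Balcan and Long [3] label batches drawn at random from a shrinking band around the current hyperplane. For log-concave data this takes about $d\log(1/\varepsilon)$ labels to reach error $\varepsilon$. The analysis needs unbiased samples from the band, which an approximation guarantee does not provide. Gonen et al. [10] allow approximate choices, but for a different rule, which splits the version space by volume.

**Uncertainty sampling:** Mussmann and Liang [18] and Raj and Bach [19] analyze variants of the nearest-point rule through stochastic gradient descent. Cui and Lu [7] give asymptotics for iterated risk minimization.

**Negative results:** Ţifrea et al. [22] show that margin-based selection can lose to random selection when the number of labels is much smaller than $d$. Dasgupta et al. [8] show that the standard perceptron needs $\Omega(1/\varepsilon^2)$ labels because its steps become small. Our construction also makes the steps small, but for a fully retrained SVM and for budgets far above $d$.

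Table 1 compares the guarantees.

*Table 1. Error on a Gaussian pool. The notation $\approx$ hides $\mathrm{poly}(d\log n)$ factors.*

| Selection | Learner | Labels | Error |
|---|---|---|---|
| random [3] | any consistent one | $t$ | $O(d/t)$ |
| worst-case $\mathrm{poly}(d)$-approximate | SVM (Theorem 1) | $n^{\Omega(1)}$ | $\ge0.49$ |
| worst-case $c$-approximate | Algorithm 1 (Theorem 2) | $O(d\log n)$ | at most $\approx c^2/n$ |

### 3.2. A Trap for the SVM

We use pool points lying almost on the target hyperplane, which we call *walls*. They squeeze the consistent classifiers into a thin sliver that runs from $w^*$ toward a *decoy* orthogonal to $w^*$. The sliver widens toward the decoy, so the SVM stays at that end. An ordinary answer, called a *filler*, moves the SVM by little more than the sliver's width. The search can therefore afford many fillers, and Section 3.3 uses small choices among them to reach the next wall.

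Let $d\ge4$, $0<\epsilon\le1$ and $|\langle w_1,w^*\rangle|\le1/2$. Take $w^*$ as the last coordinate vector, and write $\bar y$ for the first $d-1$ coordinates of $y$. Thus

$$a_t=(\bar a_t,m_t),\qquad w_t=(\kappa_tu_t,q_t),\qquad \|u_t\|=1,\quad \kappa_t=\sqrt{1-q_t^2}.$$

Put $\alpha=1/400$ and $\delta=\alpha/200$. We choose a large constant $C_0$, then a large constant $C_1$, and set

$$\Lambda_i=C_0\ln(d+i),\qquad \rho_1=(\epsilon/d)^{C_1},\qquad \rho_{i+1}=\rho_ie^{-\Lambda_i/d},$$

$$N_i=\lceil C_0(d+\Lambda_i)\rceil,\qquad P_i=\rho_i^{-1/20},\qquad Q_i=(d+i)^{1+\ln(d+i)/d}.$$

Constants written $C$ depend on neither $C_0$ nor $C_1$. Those hidden in $O(\cdot)$ may depend on $C_0$. Let $i_0=O(d)$ be the least index such that $i>N_i$ for all $i\ge i_0$. Then $\rho_{i_0}\ge\rho_1d^{-O(1)}$, and summing geometric series gives

$$\sum_{j\ge i}\rho_j\le d\rho_i,\qquad \sum_{j>i}\rho_j^2\le d\rho_i^2/\Lambda_i. \tag{2}$$

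For any fixed $\eta>0$ we have $\ln Q_i\le\ln d+\eta i/d+O_\eta(1)$, whereas $\ln(1/\rho_i)\ge C_1\ln(d/\epsilon)+(i-1)/d$. So for any fixed exponent $O(1)$, a large enough $C_1$ ensures

$$\big(Q_i\,\epsilon^{-1}\ln(1/\rho_i)\big)^{O(1)}\le\rho_i^{-1/40}\ \text{ for all } i,\qquad \sum_i\rho_i^{1/40}\le10^{-4}. \tag{3}$$

We first analyze a run whose points are generated to order, without a pool.

**Definition 3** *A scripted run is divided into stages. Stage $i$ has a decoy $v_i\in\mathbb R^{d-1}$, with $v_1=u_1$. In round $t$ of stage $i$, let $\sigma_tz_t$ be the component of $v_i$ orthogonal to $u_t$, where $\sigma_t\ge0$ and $z_t\perp u_t$ is a unit vector. The answer is*

$$x_t=h_tw_t+g_t(-q_tu_t,\kappa_t)+(b_t,0).$$

*First the offset $|h_t|\le\rho_i^2$ is fixed, and the round is declared a filler or a wall. Then $(g_t,b_t)$ is drawn from the standard Gaussian on $\mathbb R\times u_t^\perp$. For a filler there is no conditioning. For a wall we condition on $g_t\in[\delta\rho_i/4,\delta\rho_i/2]$, on $\|b_t\|\le9\sqrt d$, and on the following.*

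- *If $\sigma_t>\rho_i$ (a return wall): $\langle b_t,z_t\rangle\in[1,2]$.*
- *If $\sigma_t\le\rho_i$ (a closing wall): $|\langle b_t,z_t\rangle|\le\alpha$ and $\|b_t\|\ge\sqrt d/2$. This wall ends the stage, and $v_{i+1}=v_i+4\alpha\rho_ib_t/\|b_t\|^2$.*

*Stages before $i_0$ contain no fillers, and stage $i\ge i_0$ contains at most $P_i$ fillers. The run may be stopped at any time.*

Call round $t\ge2$ of stage $i$ *sound* if $q_t\le0.02$ and $r_t\ge\alpha\rho_i/2$. We halt the run before its first unsound round, and Lemma 4 will show that this is unlikely ever to happen.

A wall of stage $i$ has label $+1$ and satisfies

$$0<m_t\le\delta\rho_i,\qquad \|\bar a_t-b_t\|\le\delta\rho_i,\qquad \|\bar a_t\|\le10\sqrt d. \tag{4}$$

The conditions on $b_t$ have probability at least $1/C$, so $b_t$ has density at most $C$ relative to the Gaussian. For a closing wall its law is also symmetric. Finally, $\|v_{i+1}-v_i\|\le8\alpha\rho_i/\sqrt d$, so $0.9\le\|v_i\|\le1.1$.

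**Lemma 1** *With probability at least $1-10^{-4}$, for all $i$ and all $y\ge1$, stage $i$ has at most $C\Lambda_id^2y^2$ return walls with $\sigma_t\le y\rho_i$.*

**Proof** Let $\tau=\alpha\rho_i/(100\sqrt d)$. For a return wall write $u_t=\cos\theta_t\,v_i/\|v_i\|+\sin\theta_t\,\xi_t$, with $\theta_t\in[0,\pi]$ and a unit vector $\xi_t\perp v_i$. Group these walls into shells according to $k=\lceil\min(\theta_t,\pi-\theta_t)/\tau\rceil$ and to whether $\theta_t\le\pi/2$. Since $\sigma_t>\rho_i$, we have $k>100$.

Fix a shell and a $(1/k)$-net of the unit sphere of $v_i^\perp$, of size at most $(3k)^d$. A wall $s$ in the shell *threatens* a net point $\xi$ if $\phi=\angle(\xi,\xi_s)\le3\pi/4$. It *hits* $\xi$ if $\langle b_s,\xi-\xi_s\rangle\le0$. For a unit vector $\xi'$ orthogonal to $u_s$ and $z_s$,

$$\langle b_s,\xi-\xi_s\rangle=(1-\cos\phi)\cos\theta_s\,\langle b_s,z_s\rangle+\sin\phi\,\langle b_s,\xi'\rangle .$$

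For a threat, $1-\cos\phi\le2.5\sin\phi$, so $\langle b_s,\xi'\rangle\le-5$ suffices for a hit. This has conditional probability at least $1/C$. Let $K=\lceil C\Lambda_idk\rceil$. By a union bound over shells and net points, except with probability $e^{-\Lambda_i}$ no net point receives $K$ threats without a hit.

Let $s<t$ lie in one shell, and let $\xi$ be a net point within $1/k$ of $\xi_t$. Then $u_t-u_s$ is within $2\tau$ of $\sin\theta_s(\xi-\xi_s)$. If $s$ hit $\xi$, then $b_s\perp u_s$ and (4) would give

$$r_t\le\langle a_s,w_t\rangle\le18\sqrt d\,\tau+2\delta\rho_i<\alpha\rho_i/2,$$

contradicting soundness. Every $s$ with $\angle(\xi_s,\xi_t)\le2\pi/3$ threatens $\xi$, so fewer than $K$ earlier walls in the shell have this property.

We can therefore color the shell greedily with $K$ colors so that directions of equal color make angles above $2\pi/3$. No three unit vectors do so pairwise, so the shell has at most $2K$ walls. The condition $\sigma_t\le y\rho_i$ implies $k\le Cy\sqrt d$, and summing over these shells gives the bound. For large $C_0$, $\sum_ie^{-\Lambda_i}\le10^{-4}$. □

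**Lemma 2** *With probability at least $1-10^{-3}$, every wall $s$ of every stage $i$ satisfies $\langle\bar a_s,v\rangle\ge\alpha\rho_i$ for every decoy $v$ in force after round $s$.*

**Proof** By (4), a closing wall has $\langle\bar a_s,v_{i+1}\rangle\ge2\alpha\rho_i$. A return wall has $\langle\bar a_s,v_i\rangle\ge0.9\sigma_s$. The move to $v_{i+1}$ changes this by at most $80\alpha\rho_i=0.2\rho_i$, leaving at least $\sigma_s/2$.

For $j>i$, the move at the end of stage $j$ adds $4\alpha\rho_j\langle b,\bar a_s\rangle/\|b\|^2$, where $b$ comes from that stage's closing wall. Given the past, this increment is symmetric and sub-Gaussian with variance proxy $C\rho_j^2/d$. By (2) and the maximal Azuma inequality, the sum of these increments ever falls below $-y\rho_i$ with probability at most $e^{-\Lambda_iy^2/C}$.

So a closing wall fails with probability at most $e^{-\Lambda_i/C}$. For an integer $y\ge1$, a return wall with $\sigma_s/\rho_i\in(y,y+1]$ fails with probability at most $e^{-\Lambda_iy^2/C}$. By Lemma 1 it suffices to consider the first $C\Lambda_id^2(y+1)^2$ such walls. The sum of these probabilities is at most $\sum_iC\Lambda_id^2e^{-\Lambda_i/C}\le10^{-4}$ for large $C_0$. □

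The decoy thus stays clear of every wall. We next show that the walls nevertheless close in on it.

**Lemma 3** *Let $W_i=Cd^2\rho_{i-N_i}$ for a suitable $C$. With probability at least $1-10^{-4}$, for every stage $i\ge i_0$ that is reached there is a line $\ell_i\subset\mathbb R^{d-1}$ through the origin with the following properties. All decoys $v_j$ with $j\ge i$ lie within $W_i$ of $\ell_i$. If a unit vector $w$ has $\langle a_s,w\rangle\ge0$ for all walls of earlier stages, then $\bar w$ lies within $W_i$ of $\ell_i$, and $\langle a_s,w\rangle\le W_i$ for one of these walls.*

**Proof** Put $N=N_i$, $v=v_{i-N}$, $\rho=\rho_{i-N}$ and $\ell_i=\mathbb Rv$. The claim about decoys follows from (2). Let $s$ range over the closing walls of stages $i-N,\dots,i-1$. By (2) again, $|\langle b_s,v\rangle|\le Cd\rho$, and $v$ is within $2d\rho$ of $\mathbb Ru_s$.

Fix a unit vector $\xi\perp v$. Its projection on $u_s^\perp$ has length at least $1/2$. By symmetry and the density bound, there is an absolute $c_0>0$ such that $\langle b_s,\xi\rangle\le-2c_0$ with conditional probability at least $1/4$. Except with probability $e^{-N/32}$, at least $N/8$ of the walls satisfy this. Also, the conditional mean of $\exp(\langle b_s,\xi\rangle^2/4)$ is at most $C$, so $\sum_s\langle b_s,\xi\rangle^2\le CN$ except with probability $e^{-N}$.

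Apply both facts on an $\eta$-net of the unit sphere of $v^\perp$, for a small absolute $\eta$. The failure probability is at most $2(3/\eta)^de^{-N/32}\le e^{-\Lambda_i}$. The quadratic bound extends to all unit $\xi\perp v$ at the cost of a factor 4. Passing from $\xi$ to a nearby net point therefore changes at most $4C\eta^2N/c_0^2<N/8$ of the inner products by more than $c_0$. Hence every unit $\xi\perp v$ has a wall with $\langle b_s,\xi\rangle\le-c_0$.

Now let $\omega\xi$, with $\omega\ge0$, be the component of $\bar w$ orthogonal to $v$. For that wall, $0\le\langle a_s,w\rangle\le Cd\rho-c_0\omega$. Both claims follow. □

Since $\rho_{i-N_i}/\rho_i\le e^{N_i\Lambda_i/d}$, (3) gives

$$W_i\le Q_i^{O(1)}\rho_i\le\rho_i^{0.95}. \tag{5}$$

**Lemma 4** *With probability at least 0.998, a scripted run never reaches an unsound round, its stages before $i_0$ take at most $\rho_{i_0}^{-3}$ rounds in total, and each stage $i\ge i_0$ has at most $Q_i^{O(1)}$ walls.*

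**Proof** A filler of stage $j$ has $m_s=|h_sq_s+g_s\kappa_s|$. It satisfies $m_s\ge P_j^{-2}$ and $\|a_s\|\le P_j^2$ except with probability $3P_j^{-2}$. By (3), all fillers do so except with probability $3\cdot10^{-4}$. Assume this and the conclusions of Lemmas 1–3.

Suppose that the run reaches round $t\ge2$, in stage $i$. Let $s<t$ be a filler of stage $j$, and let $y$ be either $w_t$ or $\tilde v=(v_i,0.03)$. Both $\bar y$ and $\bar w_s$ lie within $W_j$ of $\ell_j$, and $\|\bar w_s\|\ge0.99$. Hence

$$y=\beta w_s+\nu w^*+e,\qquad |\beta|\le1.2,\qquad e\perp w^*,\qquad \|e\|\le3W_j. \tag{6}$$

Since $|\langle a_s,w_s\rangle|\le\rho_j^2$, (5) gives

$$|\langle a_s,y\rangle-\nu m_s|\le4\rho_j^{0.85},\qquad\text{while}\quad m_s\ge\rho_j^{0.1}. \tag{7}$$

(1) *The margin stays large.* For $y=\tilde v$ we have $\nu=0.03-\beta q_s\ge0.006$, so (7) gives $\langle a_s,\tilde v\rangle\ge\rho_j\ge\rho_i$. By Lemma 2, every wall has inner product at least $\alpha\rho_i$ with $\tilde v$. As $\|\tilde v\|\le2$, we get $r_t\ge\alpha\rho_i/2$.

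(2) *The SVM barely advances.* If no filler is a support vector, then (1), (4) and Lemma 2 give

$$r_tq_t=\sum_s\lambda_sm_s\le\frac\delta\alpha\sum_s\lambda_s\langle\bar a_s,v_i\rangle=\frac\delta\alpha\,r_t\langle\bar w_t,v_i\rangle\le0.01\,r_t.$$

Otherwise, let a filler $s$ of stage $j$ be a support vector and take $y=w_t$. Lemma 3 gives $\langle a_s,w_t\rangle=r_t\le W_j$, so $|\nu|\le5\rho_j^{0.75}$ by (7). Then $\|w_t-\beta w_s\|\le6\rho_j^{0.75}$. Both $w_t$ and $w_s$ are unit vectors, so $q_t\le q_s+12\rho_j^{0.75}$. Iterating this uses each earlier filler at most once, and therefore

$$q_t\le0.01+12\sum_jP_j\rho_j^{0.75}\le0.02.$$

Thus round $t$ is sound.

For the counts, we always have $\sigma_t\le1.1$. In a stage $i\ge i_0$, both $v_i$ and $\bar w_t$ are within $W_i$ of $\ell_i$, so $\sigma_t\le3W_i$. Lemma 1, (3) and (5) finish the proof. □

### 3.3. Steering the Search into the Trap

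In stage $i$, the nearest point is a suitable wall only with probability of order $\rho_i$. However, a $(1+\epsilon)$-approximate search has two valid answers about once every $1/\epsilon$ rounds. So $O(\epsilon^{-1}\log(1/\rho_i))$ fillers create enough possible continuations for one of them to end in a wall.

Let $I$ be the first index with $\rho_I\le n^{-1/2000}$, and let $S=n^{1/100}$. We assume that $n$ exceeds a large enough power of $d/\epsilon$, so that $I>i_0$. By (3), $\rho_{i+1}\ge\rho_i^2$, and hence $\rho_I\ge n^{-1/1000}$.

The following procedure explores a tree whose *nodes* are initial segments of runs. A node $\chi$ has a current vector $w_\chi$ and a slab $H_\chi=\{x:|\langle w_\chi,x\rangle|\le S/n\}$. To *open* the node is to list the unlabeled points in its slab.

A listed point *passes the test* in stage $i$ if its coordinates $(g,b)$ satisfy the wall conditions of Definition 3 at that node and an independent coin comes up heads. The coin is biased so that a Gaussian point passes with probability exactly $p_i=\rho_i/C$ at every node. If $w_\chi=\pm w^*$, we choose $u$ arbitrarily.

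The procedure extends the run one *block* at a time, updating stages and decoys as in Definition 3.

- **In stages $i<i_0$,** test the $\lceil\rho_{i_0}^{-2}\rceil$ nearest points and answer with the first that passes.
- **In stages $i_0\le i<I$,** follow exact answers until the second nearest point is $(1+\epsilon)$-approximate, and branch on the two nearest points. Repeat this on every branch until each has split $J_i=\lceil2\log_2(1/\rho_i)\rceil$ times. Test the nearest point at each of the $2^{J_i}$ leaves. Extend the run to the first leaf that passes, in a fixed order, and answer with its point.
- **In stage $I$,** give $\lfloor P_I\rfloor$ exact answers and stop.

The procedure aborts if no test in a block passes, if a list has fewer than $S/2$ or more than $2S$ points, or if it would open more than $S$ nodes.

We first analyze it in the *fresh model*, where every node has its own independent Gaussian pool of $n$ points.

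**Lemma 5** *There is an $L$, polynomial in $d/\epsilon$, such that in the fresh model the procedure succeeds with probability at least 0.995 in the following sense. It does not abort, and all rounds $t\ge2$ of the selected run are sound. The stages before $i_0$ take at most $L$ rounds, and their answers are $L$-approximate. If $n\le e^d$, the stages before $I$ take at most $L$ rounds.*

**Proof** At a node $\chi$, the components of the points orthogonal to $w_\chi$ are independent Gaussians, independent of the signed distances. Tests pass with the same probability at all leaves, so the index of the selected leaf is independent of the paths to the leaves. Also $S/n\le\rho_I^2$. The selected run is therefore a scripted run until the procedure aborts or a stage exceeds $P_i$ fillers. We apply Lemma 4, and bound the remaining failures over the number of blocks it allows.

A list has expected length about $0.8S$, so its length is out of range with probability at most $e^{-S/C}$. A block of stage $i$ has no passing test with probability at most $e^{-1/(C\rho_i)}$.

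Condition on the $k$-th smallest distance at a node being $h\le1$. The smaller distances are then independent on $[0,h]$, with density proportional to $e^{-z^2/2}$. This has two consequences.

First, the $k$-th nearest point fails to be $L$-approximate with probability at most $2k/L$. So any $L\ge\rho_{i_0}^{-6}$ suffices for the at most $\rho_{i_0}^{-3}$ initial rounds.

Second, the second nearest point is $(1+\epsilon)$-approximate with probability at least $\epsilon/4$. A block of stage $i\ge i_0$ therefore adds at most $4J_i/\epsilon$ fillers in expectation, and opens at most $C\rho_i^{-2}/\epsilon$ nodes in expectation.

By (3), the first $Q_i^{O(1)}$ blocks of stage $i$ add at most $\rho_i^{-1/40}$ fillers in expectation. They exceed $P_i$ with probability at most $\rho_i^{1/40}$. The expected total number of nodes is at most $3\rho_I^{-3}\le3n^{0.003}$, far below $S$.

Finally, if $n\le e^d$, then $I\le d^2+1$, $Q_I\le d^{O(1)}$ and $J_I=O(d)$. The expected number of rounds before stage $I$ is then polynomial in $d/\epsilon$, and we enlarge $L$ accordingly. By Markov's inequality and (3), all these failures have total probability below 0.003 when $C_1$ is large. □

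**Lemma 6** *The probability that a single Gaussian pool contains a successful run is at least the success probability in the fresh model, minus $Cn^{-0.4}$. The same holds for the variant that tests only the nearest point in stages before $i_0$.*

**Proof** Call a node *live* if it is the root or its margin is at least $1/S$. Ancestors of live nodes are live, and so is every node at which a successful run receives an answer. A *collision* is a point that is listed at one live node and lies in the slab of another opened live node. We show that collisions are rare in the fresh model, and then couple the two models. Outside an event of probability $nSe^{-S^2/C}$, all listed points have norm at most $S$.

(1) *Near independence.* Let $x=hw_\chi+y$ be listed at $\chi$, with $y\perp w_\chi$. We claim that, given $h$ and all opened nodes not descending from $x$, the vector $y$ has density at most $S$ relative to the Gaussian.

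To see this, condition also on the earlier blocks, and on all signed distances and test outcomes in the block of $x$. This fixes the shape of the block and the selected path. Each test passes with probability $p_i$ regardless of the node, so its outcome says nothing about the points above it. The orthogonal components in the block are thus still generated from the top down, independently on different branches. Each is a Gaussian conditioned at most on its own test outcome, an event of probability at least $p_i\ge1/S$. Later blocks depend on these components only through the selected path, so they either descend from $x$ or carry no information about it. This proves the claim.

(2) *Hyperplanes are separated.* Put $\eta=n^{-1/2}$. Take distinct opened live nodes $\chi,\chi'$, named so that $\chi$ is not an ancestor of $\chi'$. Let $x$ be the last point of $\chi$, and suppose $\|w_\chi-w'\|\le\eta$ for one of $w'=\pm w_{\chi'}$.

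The point $x$ is a support vector at $\chi$. Otherwise, by (1), $w_\chi$ would equal the parent's vector, whose hyperplane passes within $S/n<1/S$ of $x$. There are two cases.

- If $x$ is the only support vector, then $w_\chi=\pm x/\|x\|$. So $|\langle x,\xi\rangle|\le S\eta$ for a fixed unit vector $\xi$ orthogonal to both $w'$ and the parent's vector.
- Otherwise $|\langle x,w_\chi\rangle|=f(w_\chi)\ge1/S$, where $f(w)$ is the minimum of $\langle a,w\rangle$ over the parent's signed points. So $|\langle x,w'\rangle|$ is within $2S\eta$ of $f(w')$, and $f(w')\ge1/(2S)$.

A Gaussian of any variance has density at most $S$ at distance $1/(4S)$ or more from its mean. By step (1), both cases therefore have probability at most $CS^3\eta$. So all opened live nodes are $\eta$-separated, up to sign, except with probability $CS^5\eta$.

(3) *Collisions are rare.* A point $x$ listed at $\chi$ cannot lie in the slab of a live descendant of $x$, where it has margin at least $1/S$. For any other node separated from $\chi$, step (1) shows that $x$ lies in its slab with probability at most $CS(S/n)/\eta$. There are at most $2S^3$ pairs of a point and a node. The probability of a collision is thus at most $CS^5n^{-1/2}\le Cn^{-0.4}$.

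(4) *Coupling.* Modify the procedure to skip nodes that are not live. Whenever the original succeeds, the modified procedure selects the same run. Execute it in the fresh model and on a single pool, and suppose that all lists have agreed so far. Let $H$ be the next slab and $U$ the union of the earlier slabs, so that $\mu(U)\le S^2/n$.

In the single pool there are at least $n-2S^2$ unseen points, and they are independent Gaussians conditioned to avoid $U$. In both models the number of points in $H\setminus U$ is binomial, and the two means differ by at most $CS^3/n$. A binomial with success probability $p$ is within total variation $p$ of the Poisson law with the same mean [4]. Given their number, the points have the same law in both models. We can therefore make them equal except with probability $CS^3/n$.

Any point of $H\cap U$, in either model, implies a collision in the fresh model. Summing over at most $S$ nodes proves the lemma. The argument applies unchanged to the variant. □

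**Theorem 1** *There are absolute constants $A,\gamma>0$ with the following property. Let $d\ge4$, $0<\epsilon\le1$, $L=(d/\epsilon)^A$ and $n\ge L$. Fix unit vectors $w^*,w_1$ with $|\langle w_1,w^*\rangle|\le1/2$, and draw a standard Gaussian pool of $n$ points. Call a run of SVM active learning stalled if*

$$\mathrm{err}(w_t)\ge0.49\qquad\text{for all } 2\le t\le n^\gamma .$$

*(1) With probability at least 0.99, there is a stalled run whose first $L$ answers are $L$-approximate, and whose later answers are $(1+\epsilon)$-approximate and among the two nearest unlabeled points. If $n\le e^d$, the later answers can all be taken exact.*

*(2) If $n$ is large enough in terms of $d$ and $\epsilon$, then with probability at least $L^{-2L}$ there is a stalled run in which every answer is $(1+\epsilon)$-approximate and among the two nearest unlabeled points.*

**Proof** A successful run has at least $P_I\ge n^{1/40000}$ rounds, and a sound round has error at least $\arccos(0.02)/\pi>0.49$. Part (1) follows from Lemmas 5 and 6.

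For part (2), use the variant that tests only the nearest point in stages before $i_0$. Suppose first that each such point is drawn conditioned on passing. The proof of Lemma 5 then gives success probability at least 0.995. A successful execution has at most $L$ of these tests, each with pass probability at least $1/L$. Without the conditioning, the success probability in the fresh model is therefore at least $0.995\,L^{-L}$. Lemma 6 subtracts a term that vanishes as $n\to\infty$. □

Part (2) has a direct consequence for fixed $d$ and $\epsilon$. There is a $(1+\epsilon)$-approximate search under which the SVM's expected error after $n^\gamma$ rounds does not tend to zero as $n$ grows.

## 4. Learning from Arbitrary Approximate Answers

The trap works because the SVM sits at one end of a long version space, where a cut removes almost nothing. A cut near the centroid always removes a constant fraction of the volume, which suggests querying there.

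We use the following form of the Vapnik–Chervonenkis relative deviation bounds [6]. Let $\mathcal A$ be the class of intersections of at most three slabs or complements of slabs, which has VC dimension $O(d)$. There is an absolute $C_2$ such that, with probability at least $1-1/n$, every $E\in\mathcal A$ satisfies

$$\tfrac12n\mu(E)-C_2d\ln n\le|E\cap\mathcal D|\le2n\mu(E)+C_2d\ln n. \tag{8}$$

### 4.1. Centroid Queries

Centroid queries for active learning appear in [16]. Inflating the version space by a small ball before measuring its volume is an idea from contextual search, due to Liu, Paes Leme and Schneider [13]. Gollapudi et al. [9] query the centroid of the inflated body, and Lemma 7 adapts their argument. What we add is that a random pool has too few uninformative points for an approximate search to keep returning them.

Let $B$ be the unit ball, $\tau=n^{-2}$ and $M=\lceil(20+2C_2)d\ln n\rceil$. Write $\mathrm{width}_x(K)=\max_{v,v'\in K}\langle x,v-v'\rangle$.

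**Algorithm 1** Active Learning from Approximate Search.

> **Initialize:** $K=B$.
>
> **repeat**
>
> 1. Let $w$ be the normalized centroid of $K+\tau B$, or a fixed unit vector if the centroid is zero. Obtain the search's answer $x$ to $w$.
> 2. If $\mathrm{width}_x(K)\ge10d\,(\tau\|x\|+2|\langle w,x\rangle|)$, request the label $y$ of $x$ and set $K\leftarrow\{v\in K:y\langle x,v\rangle\ge0\}$. Otherwise discard $x$.
>
> **until** $M$ consecutive answers have been discarded.
>
> **Output:** any unit vector in $K$, for instance the SVM trained on the collected labels.

The algorithm does not need to know the approximation factor.

**Lemma 7** *For $d,n\ge2$, Algorithm 1 requests at most $11d\ln n$ labels and makes at most $M^2$ searches.*

**Proof** Let $G=K+\tau B$, and let $z$ be its centroid, so $\|z\|\le2$. When $x$ is labeled, the new inflated body lies in $\{v\in G:y\langle x,v\rangle\ge-\tau\|x\|\}$.

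By Grünbaum's theorem [11], a halfspace bounded by a hyperplane through $z$ contains at most a $1-1/e$ fraction of $G$. The boundary of our halfspace is within $\tau+2|\langle w,x\rangle|/\|x\|$ of $z$. Every section of $G$ orthogonal to $x$ has volume at most $d\,\|x\|\,\mathrm{vol}(G)/\mathrm{width}_x(K)$, because $G$ contains the cones over that section to its two extreme points in direction $x$. The new body therefore has at most $1-1/e+1/10<3/4$ of the old volume.

The volume stays between those of $\tau B$ and $2B$, so there are at most $d\ln(2n^2)/\ln(4/3)\le11d\ln n$ labels. Each label, and the final stop, takes at most $M$ searches. □

The proof needs only that every halfspace through $z$ holds a constant fraction of $G$. Such a point can be found by random sampling in polynomial time [5].

**Theorem 2** *Let $d,n\ge2$, and let $\mu$ be isotropic and log-concave. With probability at least $1-2/n$ over the pool, the following holds simultaneously for all targets, all $c\ge1$ and all sequences of $c$-approximate answers. Algorithm 1 uses $O(d\log n)$ labels and $O(d^2\log^2n)$ searches, and its output has error at most*

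$$C\,c^2d^4\ln^3n\,/\,n .$$

**Proof** The counts are given by Lemma 7. We may assume that $c^2dM^3/n$ is below a small constant, since otherwise the error bound is trivial.

We use three standard facts about $\mu$ [17]. One-dimensional marginals have density at least $1/C$ on $[-1/9,1/9]$. Two-dimensional marginals have density at most $Ce^{-\|z\|/C}$. Finally, $\mathbf P[\|x\|>R\sqrt d]\le e^{1-R}$. With probability at least $1-2/n$, (8) holds and all pool points have norm at most $n$.

By (8), every slab of half-width $CM^2/n$ around a hyperplane through the origin contains more than $M^2$ pool points. Every answer therefore satisfies $|\langle w,x\rangle|\le\beta$, where $\beta=CcM^2/n$.

Consider the final $K$ and $w$, and any unit vector $v\in K$. Since $0\in K$ and $\tau\|x\|\le\beta$, the last $M$ answers are distinct points of

$$E=\{x:|\langle w,x\rangle|\le\beta,\ |\langle v,x\rangle|\le30d\beta\}.$$

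By (8), $\mu(E)\ge M/(4n)$. The bound on two-dimensional marginals gives $\mu(E)\sin\angle(w,v)\le Cd\beta^2$. Hence

$$\sin\angle(w,v)\le Cc^2dM^3/n\qquad\text{for all unit } v\in K.$$

In particular, the cone generated by $K$ meets $w^\perp$ only at the origin. It is therefore a line or lies on one side of $w^\perp$. It cannot be a line, because almost surely any $d$ pool points are linearly independent. So any two unit vectors of $K$ make an angle of at most $Cc^2dM^3/n$. One of them is $w^*$, and the bound on two-dimensional marginals shows that the error is at most $C$ times the angle. □

Suppose $c\le n^{0.49}$ and $n$ is a large enough power of $d$ or more. The error is then $n^{-\Omega(1)}$, for which $\Omega(d\log n)$ labels are necessary [3]. The label count is thus optimal up to a constant factor, even though the search errs by a polynomial factor.

### 4.2. A Matching Limit

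**Theorem 3** *Let $d,n\ge2$, $T\ge d\ln n$ and $CT^2\le c\le n$, and let the pool be standard Gaussian. Consider any learner, possibly randomized, that accesses the pool only through at most $T$ searches and the labels of their answers. There are a $c$-approximate search and a target such that, with probability at least 0.4, the learner's error is at least*

$$\frac1C\min\Big\{1,\frac{c^2}{nT^3}\Big\}.$$

**Proof** For a large constant $C_3$, put

$$\beta=\frac{c}{200nT},\qquad \theta=\min\Big\{1,\frac{n\beta^2}{C_3T}\Big\},\qquad s=\min\Big\{1,\frac{\beta}{100\theta}\Big\}.$$

The two candidate targets are $\cos(\theta/2)e_1\pm\sin(\theta/2)e_2$. For a unit vector $w$, let

$$E_w=\{x:|\langle w,x\rangle|\le\beta,\ |\langle e_2,x\rangle|\le s,\ |\langle e_1,x\rangle|>\beta/100\}.$$

The two targets agree on $E_w$. By Šidák's inequality [21], the Gaussian measure of the intersection of two symmetric slabs is at least the product of their measures. Therefore

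$$\mu(E_w)\ge(0.68\beta-0.008\beta)\cdot0.68s\ge\beta s/3.$$

By (8) and the choice of parameters, with probability at least $1-1/n$ every $E_w$ contains at least $T$ pool points.

Let the search answer $w$ with the point of lowest index in $E_w$ not yet returned. If there is no such point, or it is not $c$-approximate, the search returns the exact nearest point instead.

To bound the chance of this exception, run the lowest-index rule without it. Given the answers so far and their indices, each remaining point is a Gaussian conditioned to avoid a set of measure at most $T\beta\le1/2$. The probability that one of them lies within $\beta/c$ of the next hyperplane is at most $2n\beta/c$. If none does, any answer from $E_w$ is $c$-approximate. So the exception ever occurs with probability at most $1/n+2nT\beta/c\le0.02$.

Under the lowest-index rule the learner's view is the same for both targets. They disagree on a set of measure $\theta/\pi$. So for one of them the error is at least $\theta/(2\pi)$ with probability at least $1/2-0.02$. □

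For $T=\mathrm{poly}(d\log n)$, Theorems 2 and 3 match up to $\mathrm{poly}(d\log n)$ factors. The best guaranteed error is $c^2/n$, and the guarantee becomes useless at $c\approx\sqrt n$.

## 5. Conclusions

This paper examined what an approximation guarantee for hyperplane search implies for active learning of noiseless halfspaces through the origin on random pools. For the hard-margin SVM on Gaussian data, it does not imply that the expected error tends to zero, however close the factor is to one. For a centroid-based learner on isotropic log-concave data, a factor $c$ gives error $c^2/n$ up to $\mathrm{poly}(d\log n)$ factors, with $O(d\log n)$ labels. On Gaussian pools, that error is optimal for learners limited to few searches. The value of a worst-case search guarantee therefore depends on the learner that uses it.

We have not optimized the exponents in Theorem 1. It remains open whether a factor independent of $d$ can stall the SVM with high probability on pools of size polynomial in $d$. Label noise and hyperplanes with an offset are also outside our analysis.
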